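# The Possible Rates of Active Approximately Metric-Fair Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Cao and Lan obtain an $\varepsilon$ bias budget for approximately metric-fair (AMF) learning from $O(\log\frac1\varepsilon)$ labels, provided their counter AMF coefficient is bounded. We classify the worst-case behavior of this coefficient for every metric and every hypothesis class. At scale $\varepsilon$ it falls in one of five regimes: bounded, $(\log\frac1\varepsilon)^{1-o(1)}$, $\Theta(\varepsilon^{-1/4})$, $\Theta(\varepsilon^{-1/2})$ or $\Theta(\varepsilon^{-1})$. The classical disagreement coefficient has only two. We also classify the number of labeled instances needed to make every feasible model of the AMF learner fair. It is $O(1)$, $\tilde\Theta(\varepsilon^{-1/2})$, $\tilde\Theta(\varepsilon^{-1})$ or infinite, so it is never $\Theta(\log\frac1\varepsilon)$. All regimes occur, and each is characterized by explicit patterns of fairness violations.

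## 1 INTRODUCTION

Individual fairness asks a model to treat similar people similarly [Dwork et al., 2012]. Approximate metric-fairness permits this requirement to fail on a small fraction of pairs [Yona and Rothblum, 2018]. A natural way to attain it is to enforce fairness on all pairs of training instances, and to choose those instances well.

Cao and Lan [2022] take this approach. Their label bound is logarithmic when a *counter AMF coefficient* is bounded, and they calculate the coefficient for one-dimensional linear models. The coefficient resembles the disagreement coefficient of active learning, with one difference. A violation involves two instances, whereas the distribution is placed on single instances and labels are bought for single instances.

In this paper, we ask *which growth rates does this pair structure allow for the coefficient and for the number of labels?* We answer both parts in the worst case over distributions, with no capacity assumption on the hypothesis class.

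For the number of labels, we find four regimes (Theorem 4.1). Active selection reduces the passive cost $\tilde\Theta(1/\varepsilon)$ to a constant in the first and to roughly its square root in the second. It saves at most logarithmic factors in the third, and no finite budget suffices in the fourth. Thresholds on the real line, the usual example of exponential savings, belong to the square-root regime.

For the coefficient, we find five regimes (Theorem 5.1), including a logarithmic one and one with exponent $1/4$. Threshold models realize four of them as the similarity metric varies. The two theorems together show that a uniformly bounded coefficient implies a *constant* number of labels, and that a coefficient of order $o(\varepsilon^{-1/2})$ already does so.

Section 2 discusses earlier work. Section 3 defines the patterns and treats passive learning. Sections 4 and 5 prove the two classifications, Section 6 gives examples, and Section 7 concludes.

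## 2 BACKGROUND

### 2.1 METRIC-FAIR LEARNING

Yona and Rothblum [2018] prove that approximate metric-fairness generalizes under a Rademacher complexity condition. Cao and Lan [2022] introduce the form of AMF, the learner and the coefficient studied here. Their active bound concerns a fixed distribution and has constants depending on the coefficient. Shen et al. [2022] study metric-fair active learning of halfspaces under distributional assumptions. Our bounds are uniform over distributions.

### 2.2 ACTIVE LEARNING

Hanneke and Yang [2015] show that the worst-case disagreement coefficient at scale $\varepsilon$ equals $\min\{\mathfrak s,1/\varepsilon\}$, where $\mathfrak s$ is the star number. This is the closest result to ours. Applied to pairs, it maximizes over all distributions on pairs, so it does not determine what happens for product distributions. We borrow its star sets and the associated minimal-cover argument.

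We also use sampling from the disagreement region [Cohn et al., 1994] and the idea of bounding that region by compression [Wiener et al., 2015]. Kupavskii and Zhivotovskiy [2020] relate the disagreement coefficient to small $\varepsilon$-nets. Our net construction adapts double sampling [Haussler and Welzl, 1987] to classes whose VC dimension may be infinite.

### 2.3 LEARNING FROM PAIRS

Livni and Mansour [2019] and Coregliano and Malliaris [2024] characterize discrimination and learnability under product distributions, using VC dimensions obtained by fixing one endpoint. Our shattered fans are a one-sided variant of that idea. To our knowledge, the growth rates found below have not appeared before.

## 3 PATTERNS OF FAIRNESS VIOLATIONS

Fix a metric space $(X,d)$, constants $\alpha,\beta>0$ and a class $H$ of real-valued models. Instances $x,y$ are *similar* if $d(x,y)\le\alpha$. A model $h$ *violates* $xy$ if they are similar and $|h(x)-h(y)|>\beta$. Let $G_h\subseteq X^2$ be the set of violated pairs.

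We say $h$ is *fair on* $L$ if it violates no pair within $L$, and write $V(L)$ for the set of such models. The AMF learner of Cao and Lan minimizes an empirical loss over $V(L)$, where $L$ is the labeled set. We assume some model has a violation. We also assume $H$ contains a constant model, whose addition changes neither quantity in Definition 3.1.

A *population* is a finitely supported distribution $D$ on $X$, of any size. The *mass* of a set of pairs is its probability under $D^2=D\times D$. Put
$$\Delta(h)=D^2(G_h),\qquad \deg_h(x)=D\{y:(x,y)\in G_h\},$$
$$\mathcal B(r)=\{h\in H:\Delta(h)\le r\},\qquad \mathcal C(H')=\bigcup_{h\in H'}G_h .$$

**Definition 3.1.** The worst-case counter AMF coefficient and the label complexity are
$$\Xi(\varepsilon)=\sup_D\sup_{r\ge\varepsilon}\frac{D^2(\mathcal C(\mathcal B(r)))}{r},$$
$$N(\varepsilon)=\sup_D\min\{|L|:L\subseteq\operatorname{supp}D,\ V(L)\subseteq\mathcal B(\varepsilon)\}.$$

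As $\varepsilon\to0$, $\Xi(\varepsilon)$ increases to the supremum over $D$ of Cao and Lan's coefficient. For countable measurable classes, allowing arbitrary distributions leaves $\Xi$ unchanged. Indeed, empirical distributions approximate the masses of finitely many $G_h$ and of their union, and monotone convergence does the rest.

The quantity $N$ requires fairness of *every* feasible model, whatever the loss, labels or tie-breaking. This is the guarantee that Cao and Lan's version-space argument addresses. Our lower bounds do not cover learners that exploit a particular loss or also impose constraints on unlabeled instances.

**Definition 3.2.** A *fan* of size $n$ consists of a center $o$, leaves $x_1,\dots,x_n$ and models $h_1,\dots,h_n$, such that $h_i$ violates $ox_j$ exactly when $i=j$.

- It is *clean* if each $h_i$ is fair on $\{o\}\cup\{x_j:j\ne i\}$.
- It is *shattered* if, for every $I\subseteq[n]$, some model violates all $ox_i$ with $i\in I$ and is fair on $\{o\}\cup\{x_j:j\notin I\}$.

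**Definition 3.3.** A *ladder* of size $n$ consists of *rungs* $a_1b_1,\dots,a_nb_n$ and models $h_1,\dots,h_n$ such that, for all $i,j,k$:

- (L1) if $j\le k$, then $h_i$ violates $a_jb_k$ exactly when $i=j=k$;
- (L2) $h_i$ does not violate $b_jb_k$.

A *comb* is a ladder in which (L1) also holds for $j>k$. A *matching* is a comb in which no $h_i$ violates any $a_ja_k$. A matching is *shattered* if, for each set of rungs, some model violates those rungs and no other pair of the $2n$ instances.

These conditions force the instances in a pattern to be distinct. A shattered fan yields a clean fan of the same size. We call a type of pattern *unbounded* if it occurs in arbitrarily large sizes. Let $f$ and $\sigma$ be the largest sizes of a fan and a clean fan, so $1\le\sigma\le f\le\infty$. Asymptotic constants may depend on the largest sizes of the bounded patterns, but never on $D$.

### 3.1 GENERALIZATION OF PASSIVE AMF LEARNING

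The following lemma is the source of the square roots in both classifications.

**Lemma 3.4.** *Suppose $\sigma<\infty$. If $L$ consists of $n$ independent draws from $D$, then*
$$\mathbb E\,D^2(\mathcal C(V(L)))\le\frac{7\sigma^2}{n+1}.\tag{1}$$
*Consequently, for every $r>0$,*
$$D^2(\mathcal C(\mathcal B(r)))\le14\sigma^2\sqrt r.\tag{2}$$

*Proof.* Fix a list $Z$ of $n+2$ instances, treating its positions as distinct vertices. Call $(u,v)$ *critical* if some model $h_{uv}$ violates $uv$ and is fair on $Z\setminus\{u,v\}$. Fix one such model for each critical pair. By exchangeability, (1) follows if there are at most $7\sigma^2(n+2)$ critical ordered pairs.

For each $u$ that starts a critical pair, let $k(u)$ be the maximum over $v$ of the number of $w\in Z$ such that $h_{uv}$ violates $uw$. Let $v=p(u)$ attain the maximum. We use Turán's bound that a digraph on $M$ vertices with out-degrees at most $t$ has an independent set of size at least $M/(2t+1)$.

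*Step 1: Count the critical pairs at one vertex.* Fix $u$. On the vertices $v$ with $(u,v)$ critical, draw $v\to v'$ if $v'\ne v$ and $h_{uv}$ violates $uv'$. Out-degrees are at most $k(u)-1$, and any independent set forms a clean fan centered at $u$. Hence $u$ starts at most $\sigma(2k(u)-1)$ critical pairs.

*Step 2: Bound the sum of $k(u)$.* Fix $o\in Z$. Let $U_o$ consist of those $u$ for which $p(u)\ne o$ and $h_{u,p(u)}$ violates $uo$. A subset of $U_o$ containing no arc $u\to p(u)$ forms a clean fan centered at $o$. Thus $|U_o|\le3\sigma$. Each $u$ lies in exactly $k(u)-1$ of these sets, so
$$\sum_u(k(u)-1)\le3\sigma(n+2).$$
The number of critical pairs is therefore at most $\sigma(6\sigma+1)(n+2)$, proving (1).

For (2), assume $r\le1$ and take $n=\lfloor r^{-1/2}\rfloor$. Each $h\in\mathcal B(r)$ belongs to $V(L)$ with probability at least $1-\binom n2r\ge\frac12$. So each pair of $\mathcal C(\mathcal B(r))$ lies in $\mathcal C(V(L))$ with probability at least $\frac12$. Now apply (1). $\square$

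For the next theorem we need the disambiguation theorem of Alon et al. [2021]. It states that if a class of partial binary functions on $M\ge2$ points shatters no set larger than $s\ge1$, then some family of $M^{O(s\log M)}$ total functions contains an extension of every member.

**Theorem 3.5.** *If shattered fans are bounded and $L$ consists of $n\ge3$ independent draws from $D$, then*
$$\mathbb E\max_{h\in V(L)}\Delta(h)=O\!\left(\frac{\log^2n}{n}\right).$$

*Proof.* Write $L=(x_1,\dots,x_n)$, and let $k_h(o)$ count the $i$ for which $h$ violates $ox_i$. Put $T=\lceil K\log^2(2n)\rceil$ for a large constant $K$. Call $o$ *bad for $L$* if some $h\in V(L)$ satisfies $n\deg_h(o)\ge4k_h(o)+T$.

*Step 1: For $n\ge2$, each fixed $o$ is bad with probability at most $1/n$.* Draw $n$ further instances. Suppose $h$ shows that $o$ is bad. A binomial variable reaches the integer part of its mean with probability at least $\frac12$. So, with at least this probability, $h$ violates $ox_i$ for at least $4k_h(o)+T$ new indices.

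Consider all partial functions $c$ on $[2n]$ for which some model is fair on $\{o\}\cup\{x_i:c(i)=0\}$ and violates $ox_i$ whenever $c(i)=1$. A set they shatter gives a shattered fan. Hence they extend to the indicators of $\exp(O(\log^2n))$ subsets of $[2n]$.

In the event above, one of these subsets has at most $k_h(o)$ old indices and at least $4k_h(o)+T$ new ones. Its size is at least $T$, and at least four fifths of it is new. Fix the $2n$ instances and the subsets, and split the instances into old and new at random. Hoeffding's inequality for sampling without replacement bounds the probability of this imbalance by $e^{-T/6}$ per subset. A union bound proves the claim for large $K$.

*Step 2: Use the symmetry of violations.* We have $\mathbb E_{o\sim D}k_h(o)=\sum_i\deg_h(x_i)$. So every $h\in V(L)$ satisfies
$$\Delta(h)\le D\{o\text{ bad for }L\}+\frac Tn+\frac4n\sum_i\deg_h(x_i).$$
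Apply Step 1 to $x_i$ and the other $n-1$ draws. Except with probability $1/(n-1)$, all $h\in V(L)$ have $\deg_h(x_i)\le T/(n-1)$. Maximizing over $h$ and taking expectations completes the proof. $\square$

Thus $O(\varepsilon^{-1}\log^2\frac1\varepsilon)$ random labels ensure $V(L)\subseteq\mathcal B(\varepsilon)$ with any fixed probability below one. Random labeling always needs $\Omega(1/\varepsilon)$ draws, as we see by placing probabilities $\varepsilon$ and $1-\varepsilon$ on a violated pair.

## 4 ACTIVE AMF LEARNING

In this section, we determine how much can be saved by selecting the labeled set.

**Theorem 4.1.** *For every metric and every class $H$, the first applicable row gives the behavior of $N(\varepsilon)$ as $\varepsilon\to0$.*

| Unbounded pattern | $N(\varepsilon)$ |
|---|---|
| shattered fans | $\infty$ |
| clean fans or shattered matchings | $\Omega(\varepsilon^{-1})$ and $O(\varepsilon^{-1}\log^2\frac1\varepsilon)$ |
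| matchings | $\Omega(\varepsilon^{-1/2})$ and $O\big(\varepsilon^{-1/2}\sqrt{\log\frac1\varepsilon}\big)$ |
| none of these | $O(1)$, even for $\varepsilon=0$ |

The third row needs a net for an arbitrary distribution on pairs. The usual theorem requires finite VC dimension of $\{G_h\}$, whereas we only exclude shattering that has no violations between different rungs. Lemma 3.4 lets us remove most such violations first.

**Lemma 4.2.** *Suppose clean fans and shattered matchings are bounded. Let $\nu$ be a finitely supported distribution on pairs, and let $0<\eta<1$. There is a set $L$ of $O(\eta^{-1}\log\frac2\eta)$ endpoints of pairs in its support such that $\nu(G_h)\le\eta$ for all $h\in V(L)$.*

*Proof.* Let $s$ bound the size of shattered matchings, and put $k=\lceil K\eta^{-1}\log\frac2\eta\rceil$ for a large constant $K$.

*Step 1: Make conflicts rare.* Let $\pi$ be the law of a uniformly chosen endpoint of a pair drawn from $\nu$. By (1), some $L_0\subseteq\operatorname{supp}\pi$ of size $O(k)$ makes $\Gamma=\mathcal C(V(L_0))$ satisfy $\pi^2(\Gamma)\le1/(400k)$.

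Two pairs *conflict* if $\Gamma$ joins an endpoint of one to an endpoint of the other. Independent draws from $\nu$ conflict with probability at most $1/(100k)$.

Draw $e_1,\dots,e_k$ from $\nu$. Let $R$ contain the pairs that conflict with some $e_i$, and the pairs that conflict with a fresh draw with probability above $1/(2k)$. Then $\mathbb E\,\nu(R)\le0.01+0.02$. So $\nu(R)\le\frac14$ with probability at least $0.88$.

*Step 2: Obtain a net outside $R$.* Let $A$ be the event that some $h\in V(L_0)$ violates no $e_i$ but has $\nu(G_h\setminus R)>\eta/2$. Draw $k$ further pairs. Call an index *isolated* if its pair conflicts with none of the other $2k-1$. Let $T_h$ be the set of isolated indices whose pairs $h$ violates.

If $h$ witnesses $A$, then $T_h$ contains only new indices, each with probability at least $\eta/4$. Since $|T_h|\le k$, we have $|T_h|\ge\eta k/8$ with probability at least $\eta/8$.

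Any index set shattered by $\{T_h:h\in V(L_0)\}$ gives a shattered matching. Indeed, its pairs belong to $\Gamma$ and do not conflict, so they are disjoint and no model in $V(L_0)$ has a violation between them. By Sauer's lemma, there are at most $(2k+1)^s$ sets $T_h$. Under a random split into old and new, a fixed set of $t$ indices is entirely new with probability at most $2^{-t}$. For large $K$, this gives
$$\Pr(A)\le\frac8\eta(2k+1)^s\,2^{-\eta k/8}\le\frac12 .$$

*Step 3: Recurse inside $R$.* Fix draws for which $A$ fails and $\nu(R)\le\frac14$. Select $L_0$ and the endpoints of $e_1,\dots,e_k$. Every model fair on them has $\nu(G_h\setminus R)\le\eta/2$.

If $\nu(R)\le\eta/2$, we are done. Otherwise $2\eta<1$, and we repeat the construction for $\nu(\cdot\mid R)$ with parameter $2\eta$. This ensures $\nu(G_h\cap R)\le\eta/2$. The parameter doubles each time, so the recursion stops and the sizes sum to $O(\eta^{-1}\log\frac2\eta)$. $\square$

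---

**Algorithm 1** Two-Phase Active AMF Learning

**Input:** a population $D$, a class $H$ as in Lemma 4.2, a bias budget $\varepsilon$.

1. Draw a sample $L_1$ of size $n=\lceil\sqrt{\varepsilon^{-1}\log(2/\varepsilon)}\rceil$. Redraw until $\mu:=D^2(\mathcal C(V(L_1)))\le14\sigma^2/n$.
2. If $\mu\le\varepsilon$, set $L_2=\emptyset$. Otherwise obtain $L_2$ from Lemma 4.2, with $\nu=D^2(\cdot\mid\mathcal C(V(L_1)))$ and $\eta=\varepsilon/\mu$.
3. Label $L_1\cup L_2$ and run the AMF learner.

**Output:** the learned model.

---

*Proof of Theorem 4.1.*

*Step 1: Lower bounds.* On a fan of size $n$, give the center probability $\frac12$ and each leaf probability $\frac1{2n}$.

- If the fan is shattered and $|L|\le n/2$, some model is fair on $L$ and has bias at least $\frac14$.
- If the fan is clean and $\frac1{2n}>\varepsilon$, every leaf must be selected.

On a matching of size $n$, use the uniform distribution. Each rung, counted in both orders, has mass $\frac1{2n^2}$.

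- If $\frac1{2n^2}>\varepsilon$, all $2n$ instances must be selected.
- If the matching is shattered and $|L|\le n$, take a model violating exactly the rungs not contained in $L$. It is fair on $L$ and has bias at least $\frac1{4n}$.

Taking $n$ as large as $\varepsilon$ permits gives all the lower bounds.

*Step 2: Upper bounds in rows two and three.* Row two follows from Theorem 3.5. For row three, each attempt in line 1 of Algorithm 1 succeeds with probability at least $\frac12$, by (1). Every $h\in V(L_1\cup L_2)$ has $\Delta(h)\le\varepsilon$. The number of labels is $n+O(\frac{\log(2/\varepsilon)}{n\varepsilon})=O(n)$.

*Step 3: The last row.* Choose a minimal $L\subseteq\operatorname{supp}D$ with $V(L)=V(\operatorname{supp}D)$. For each $x\in L$, some model $h_x$ is fair on $L\setminus\{x\}$ and violates a pair $x\,p(x)$ within $L$. Call this pair the rung of $x$.

For each $o\in L$, the points $x\in L$ such that $h_x$ violates $ox$ form a clean fan. So the graph of all violations of the $h_x$ within $L$ has at most $\sigma|L|$ edges, and each point belongs to at most $\sigma+1$ of the $|L|$ rungs. Thus at most $\sigma(\sigma+1)^2|L|$ pairs of rungs have endpoints joined by an edge. This count includes rungs that share a point.

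By Turán's bound, at least $|L|/(2(\sigma+1)^3)$ rungs are pairwise unjoined. With their models, they form a matching. Hence $|L|=O(1)$. $\square$

## 5 THE COUNTER AMF COEFFICIENT

We now classify the coefficient, which distinguishes among several classes of constant label complexity.

**Theorem 5.1.** *For every metric and every class $H$, the first applicable row gives the behavior of $\Xi(\varepsilon)$ as $\varepsilon\to0$.*

| Unbounded pattern | $\Xi(\varepsilon)$ |
|---|---|
| clean fans | $\Theta(\varepsilon^{-1})$ |
| fans or matchings | $\Theta(\varepsilon^{-1/2})$ |
| combs | $\Theta(\varepsilon^{-1/4})$ |
| ladders | $\Omega\big(\log\frac1\varepsilon/\log\log\frac1\varepsilon\big)$ and $O(\log\frac1\varepsilon)$ |
| none of these | $O(1)$ |

For the upper bounds, we will cut $\mathcal C(\mathcal B(r))$ into pieces with controlled degrees and extract patterns from heavy pieces. Fix $D$ and $0<r\le1$, and work within the support of $D$.

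**Definition 5.2.** A *$(P,Q)$-piece* is a set $F$ of ordered pairs with two properties.

- Every row $\{b:(a,b)\in F\}$ has probability at most $P$, and every column $\{a:(a,b)\in F\}$ has probability at most $Q$.
- Every $(a,b)\in F$ has a designated witness $h\in\mathcal B(r)$ that violates it, with $\deg_h(a)\le P$ and $\deg_h(b)\le Q$.

**Lemma 5.3.** *Suppose $f<\infty$, and put $\kappa=4f^2r$. Let $n\ge2$. For $i\in[n]$, let $F_i$ be a $(P_i,Q_i)$-piece of mass at least $\mu>2n^3\kappa$. Assume $Q_i^2\le\kappa$ for all $i$, and $P_jQ_k\le\kappa$ for all $j<k$.*

*(a) There is a ladder of size $n$.*

*(b) If all $F_i$ are the same $(P,Q)$-piece, there is a comb of size $n$.*

*(c) If moreover $\mu>2n^3\kappa+14n^2f^2P\sqrt r$, there is a matching of size $n$.*

*Proof.* Independently draw $(a_i,b_i)$ from $D^2(\cdot\mid F_i)$, and let $h_i$ be its witness. Relative to $D$, the laws of $a_i$ and $b_i$ have densities at most $P_i/\mu$ and $Q_i/\mu$. For $j\ne k$ and any $i$, we claim
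$$\Pr\{h_i\text{ violates }a_jb_k\}\le\frac{P_jQ_k}{\mu},\qquad \Pr\{h_i\text{ violates }b_jb_k\}\le\frac{Q_jQ_k}{\mu}.$$
If $i\notin\{j,k\}$, independence bounds the first probability by $rP_jQ_k/\mu^2$, and $r\le\mu$. If $i=j$, condition on the $j$th draw and use $\deg_{h_j}(a_j)\le P_j$. If $i=k$, use $\deg_{h_k}(b_k)\le Q_k$ instead. The second inequality follows in the same way.

For $i\ne j$, the model $h_i$ violates $a_jb_j$ with probability at most $r/\mu$. So each of the at most $2n^3$ violations forbidden in a ladder has probability at most $\kappa/\mu$. This proves (a). When the pieces coincide, the bound also covers $j>k$, proving (b).

For (c), let $\pi$ be the common law of the $a_i$. Every $h\in\mathcal B(r)$ has $\pi^2(G_h)\le rP^2/\mu^2$. Applying (2) to the population $\pi$ gives, for $j\ne k$,
$$\Pr\{(a_j,a_k)\in\mathcal C(\mathcal B(r))\}\le14f^2P\sqrt r/\mu .$$
Adding these events to the union bound proves (c). $\square$

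*Proof of Theorem 5.1.*

*Step 1: Lower bounds.* In each case we weight a pattern of size $n$ so that its models lie in $\mathcal B(\varepsilon)$. We then bound the mass $U$ of $\bigcup_iG_{h_i}$ from below and use $\Xi(\varepsilon)\ge U/\varepsilon$. Put $q=\sqrt\varepsilon/2$.

(i) *Clean fan.* Take $n=\lceil1/\varepsilon\rceil$. Give the center probability $\frac12$ and each leaf $\frac1{2n}$. All violations of $h_i$ contain $x_i$, so $\Delta(h_i)\le1/n$. Also $U\ge\frac12$.

(ii) *Fan.* Give the center probability $1-q$ and each leaf $q/n$. For large $n$, we have $\Delta(h_i)\le q^2+2q/n\le\varepsilon$ and $U\ge q$.

(iii) *Matching.* Take $n=\lceil\varepsilon^{-1/2}\rceil$ and the uniform distribution. Then $\Delta(h_i)=\frac1{2n^2}$ and $U=\frac1{2n}$.

(iv) *Comb.* Take $n=\lceil2\varepsilon^{-1/4}\rceil$, $D(a_i)=q/n$ and $D(b_i)=(1-q)/n$. Then $\Delta(h_i)\le q^2+2q/n^2\le\varepsilon$ and $U\ge q/n=\Omega(\varepsilon^{3/4})$.

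(v) *Ladder.* Take the largest $n$ with $n^{2n}\le1/\varepsilon$, and normalize the weights
$$w(a_j)=\tfrac\varepsilon8\lambda^{n-j},\qquad w(b_k)=\lambda^{k-n},\tag{3}$$
where $\lambda=n\ge2$. Their sum lies in $[1,3]$. One rung has mass at most $\varepsilon/4$. The pairs $a_jb_k$ with $j>k$ have total mass at most $\varepsilon/4$, and the pairs $a_ja_k$ have total mass at most $\varepsilon/16$. Thus $\Delta(h_i)\le\varepsilon$, while $U\ge n\varepsilon/36$.

*Step 2: Decompose the violations.* The upper bound in row one is trivial, and that in row two is (2). From now on assume $f<\infty$.

If every model of a family $H'$ has $\deg_h(o)\le\gamma$, then
$$D\{x:(o,x)\in\mathcal C(H')\}\le f\gamma.\tag{4}$$
To see this, take a minimal subfamily whose neighborhoods of $o$ cover this set. Each member has a private neighbor, and these neighbors form a fan. So the subfamily has at most $f$ members.

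Let $g(a)=\max_{h\in\mathcal B(r)}\deg_h(a)$, attained by $h_a$. Let $F_0$ contain the pairs of $\mathcal C(\mathcal B(r))$ whose endpoints both have $g<\sqrt r$. By (4), it is an $(f\sqrt r,f\sqrt r)$-piece. Define
$$E=\{(a,b):g(a)\ge\sqrt r,\ h_a\text{ violates }ab,\ \deg_{h_a}(b)\le2r/g(a)\}.$$
By Markov's inequality, the last condition excludes a set of $b$ of probability at most $g(a)/2$. So row $a$ of $E$ has probability at least $g(a)/2$ whenever $g(a)\ge\sqrt r$. With (4), we obtain
$$D^2(\mathcal C(\mathcal B(r)))\le D^2(F_0)+2f\,\mathbb E\big[g\,\mathbb I\{g\ge\sqrt r\}\big]\le D^2(F_0)+4fD^2(E).\tag{5}$$

For $\sqrt r\le u<v$, let $E[u,v)$ be the part of $E$ with $u\le g(a)<v$. Applying (4) at each $b$ shows that it is a $(v,2fr/u)$-piece, with witnesses $h_a$.

We partition $E$ into the *dyadic pieces* $E[u,2u)$, where $u=2^t\sqrt r\le1$ and $t\ge0$ is an integer. These pieces and $F_0$ all satisfy $PQ\le\kappa$ and $Q^2\le\kappa$.

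*Step 3: Matchings are bounded.* Lemma 5.3(c) gives $D^2(F_0)=O(r)$ and $D^2(E[u,2u))=O(u\sqrt r)$. The column bound also gives $D^2(E[u,2u))\le2fr/u$. Use the first estimate for $u\le r^{1/4}$ and the second for $u>r^{1/4}$. Both sums are geometric, so (5) is $O(r^{3/4})$. This proves row three.

*Step 4: Combs are bounded.* By Lemma 5.3(b), $F_0$ and every dyadic piece have mass $O(r)$. There are $O(1+\log\frac1r)$ pieces, which proves row four.

*Step 5: Ladders are bounded.* Suppose there is no ladder of size $n$, and put $\mu_0=2n^3\kappa$. By Lemma 5.3(b), $F_0$ and each dyadic piece have mass at most $\mu_0$.

Merge consecutive dyadic pieces in increasing order, closing a block as soon as its mass exceeds $\mu_0$. Each closed block $E[u_i,v_i)$ has mass at most $2\mu_0$. For $j<k$, we have $v_j\le u_k$, and hence
$$P_jQ_k=v_j\cdot 2fr/u_k\le\kappa .$$
By Lemma 5.3(a), fewer than $n$ blocks can be closed. So $D^2(E)\le2n\mu_0$, and (5) is $O(r)$. $\square$

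**Corollary 5.4.** *If $\Xi(\varepsilon)=o(\varepsilon^{-1/2})$, then $N(\varepsilon)=O(1)$.*

*Proof.* By Theorem 5.1, fans and matchings are bounded. The last row of Theorem 4.1 applies. $\square$

## 6 EXAMPLES

We show that every regime occurs. A constant model is included in each class. Any graph can serve as the similarity relation, by using distance $\alpha$ on its edges and $2\alpha$ between other distinct points.

**Example 6.1 (One class, four rates).** Let $X=\{1,2,\dots\}$, and let $H$ consist of the thresholds $2\beta\,\mathbb I\{x\ge\theta\}$.

| | Similar pairs | $\Xi(\varepsilon)$ |
|---|---|---|
| (a) | all pairs | $O(1)$ |
| (b) | an odd number and a larger even number | $\Theta(\log\frac1\varepsilon)$ |
| (c) | the pairs $\{2i-1,2i\}$ and all even–even pairs | $\Theta(\varepsilon^{-1/4})$ |
| (d) | only the pairs $\{2i-1,2i\}$ | $\Theta(\varepsilon^{-1/2})$ |

*Proof.* If two leaves of a fan lie on the same side of its center, a threshold separating the nearer leaf from the center also separates the farther one. So $f\le2$. The choices $a_i=2i$, $b_i=2i-1$ and $\theta_i=2i$ give ladders in (b), combs in (c) and matchings in (d).

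In (a), every model of a ladder is constant on its $b_k$. Then $b_1$ and the $a_j$ form a fan, so ladders are bounded.

In (b), among three rungs of a comb, two have their even endpoints on the same side of the comb. Write them as $x<y$ and $x'<y'$, with $y<y'$. The threshold violating $xy$ also violates $xy'$, which is forbidden. So combs are bounded. For the lower bound, use (3) with $\lambda=2$ and $n=\lfloor\log_2\frac1\varepsilon\rfloor$. Model $i$ violates only the pairs $a_jb_k$ with $k\le i\le j$, of mass at most $\varepsilon$. The rungs have total mass at least $n\varepsilon/36$.

In (c), take even endpoints $y_1<y_2<y_3$ from three rungs of a matching. The model of the middle rung is constant on $[y_1,y_3]$. The partner of $y_2$ is either $y_2-1$ or an even number, which is similar to $y_1$. In both cases the partner receives the same prediction as $y_2$, a contradiction. So matchings are bounded. $\square$

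**Example 6.2 (The lower end of the logarithmic regime).** Use metric (b), with $a_j=2j$ and $b_j=2j-1$. Let $h_i(a_j)=h_i(b_j)=2\beta j$, except that $h_i(b_i)=2\beta(i-1)$. Then $\Xi(\varepsilon)=\Theta(\log\frac1\varepsilon/\log\log\frac1\varepsilon)$.

*Proof.* Model $h_i$ violates its own rung and all $a_jb_k$ with $j>k$, so ladders are unbounded. For the upper bound, suppose $r\ge\varepsilon$ and $\mathcal B(r)$ contains some $h_i$. Put $W_j=\sum_{k\le j}D(b_k)$. The common violations have mass $2\sum_jD(a_j)W_{j-1}\le r$.

Let $\lambda=\sqrt{\log(1/\varepsilon)}$. Rungs with $D(b_j)\le\max\{\varepsilon,\lambda W_{j-1}\}$ have total mass at most $(2+\lambda)r$. Every other rung satisfies $W_j>\max\{\varepsilon,\lambda W_{j-1}\}$, so there are at most $1+\log\frac1\varepsilon/\log\lambda$ of them. Each contributes at most $r$ to $\mathcal C(\mathcal B(r))$. $\square$

**Example 6.3 (Both ends of the square-root regime).** Under metric (d), there are classes with $N(\varepsilon)=\Theta(\varepsilon^{-1/2})$ and with $N(\varepsilon)=\Theta(\varepsilon^{-1/2}\sqrt{\log(1/\varepsilon)})$.

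*Proof.* Here fans have size one, and any set of rungs is the violation set of some function. First take one model per rung. Only $O(\varepsilon^{-1/2})$ disjoint rungs can have mass above $\varepsilon$, which gives the first rate.

For the second, we use a random construction in the spirit of Komlós et al. [1992]. For each large $n$, take $n$ new rungs and set $t=\lfloor\frac15\log_3n\rfloor$. Choose $n3^t\le n^{6/5}$ independent uniform $t$-sets of these rungs. A fixed set of at least $n/2$ rungs contains none of them with probability at most $e^{-n}$. Two chosen sets share three rungs with probability at most $t^6/n^3$. By a union bound, some choice avoids all these events.

Include one model violating exactly each chosen set. Shattered matchings have size at most three, so the upper bound in row three of Theorem 4.1 applies. Under the uniform distribution on the $2n$ instances, any $L$ with $|L|\le n$ leaves at least $n/2$ rungs incomplete. Some model is then fair on $L$ and has bias $t/(2n^2)$. This exceeds $\varepsilon$ when $n$ is a small constant multiple of $\sqrt{\varepsilon^{-1}\log(1/\varepsilon)}$. $\square$

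**Example 6.4 (Standard classes).** Under the Euclidean metric:

| Class | $\Xi(\varepsilon)$ | $N(\varepsilon)$ |
|---|---|---|
| linear models on $\mathbb R$ | $O(1)$ | $O(1)$ |
| thresholds on $\mathbb R$ | $\Theta(\varepsilon^{-1/2})$ | $\tilde\Theta(\varepsilon^{-1/2})$ |
| nondecreasing models on $\mathbb R$ | $\Theta(\varepsilon^{-1/2})$ | $\Theta(\varepsilon^{-1})$ |
| linear models on $\mathbb R^p$, $p\ge2$ | $\Theta(\varepsilon^{-1})$ | $\tilde\Theta(\varepsilon^{-1})$ |
| all models on $\mathbb R$ | $\Theta(\varepsilon^{-1})$ | $\infty$ |

*Proof.* Linear models on $\mathbb R$ have nested violation sets, so every pattern has size one.

Thresholds and nondecreasing models have $f\le2$, and widely separated similar pairs give unbounded matchings. Nondecreasing models shatter these matchings, and (1) gives their upper bound on $N$. A threshold violating two disjoint pairs also violates a pair joining them, so thresholds shatter no matching of size two.

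For $p\ge2$, choose distinct unit vectors $u_1,\dots,u_n$ with positive inner products. Put $o=0$, $x_i=\alpha u_i$ and $h_i(x)=(1+\gamma)\frac\beta\alpha\,u_i\cdot x$. For small $\gamma>0$, this is a clean fan. Shattered fans are bounded because unions of two halfspaces have finite VC dimension.

Finally, the class of all models has unbounded shattered fans. $\square$

## 7 CONCLUSION

We classified the worst-case counter AMF coefficient into five regimes and the label complexity of the AMF learner into four, for arbitrary metrics and hypothesis classes. The polynomial rates of the coefficient are exact up to constants. Both ends of its logarithmic regime are attained, as are both ends of the square-root label regime. We do not know whether the factor $\log^2\frac1\varepsilon$ in the second row of Theorem 4.1 is necessary, and we have not studied the computational cost of selection. Rates for a fixed distribution may differ from the worst-case rates given here.
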